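# The Minimax Price of Heterogeneity in Regression with Mixture Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single regression model is often fitted to data pooled from $m$ unlabeled sub-populations. Least squares treats the spread $\Delta$ of their regression functions as additional noise. For a mixture of hyperplanes in $\mathbb R^d$ with noise level $\zeta$, its excess risk is of order $d(\zeta^2+\Delta^2)/n$. We determine how much of this price is unavoidable. With $n$ clients holding a fixed number $k$ of samples each, and $n$ above an explicit polynomial threshold, the minimax excess risk is
$$\frac dn\Big(\zeta^2+\min\{\Delta^2,\ m^{2/k}\zeta^2\}\Big)+\frac{\Delta^2}{n}$$
up to powers of $\log n$. We assume no separation and no lower bound on the mixing weights. Treating the mixture as homogeneous is therefore optimal up to $\Delta\approx m^{1/k}\zeta$, and beyond that point it can lose a factor as large as $d$. For $k=1$, the same effective variance $\zeta^2+\min\{\Delta^2,m^2\zeta^2\}$ governs Lipschitz, convex and Hölder-smooth regression. Our estimators do not need to identify the components. They compress the labels with a single-server queue and restore the mean by integration by parts.

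## I. Introduction

Training data usually come from several sub-populations, and the origin of a sample is often not recorded. Vardhan, Ghosh and Mazumdar [1] asked how heterogeneous such a mixture can be before it stops behaving like a single distribution. For a mixture of hyperplanes, they bounded the excess risk of least squares by $O(d(\zeta^2+\Delta^2)/n)$ and concluded that heterogeneity is harmless when $\Delta\le\zeta$.

That bound describes one estimator, which ignores the mixture structure. It leaves open whether every estimator must pay $d\Delta^2/n$. If the components could be recovered, averaging them would avoid this cost. In general they overlap, have very unequal weights, and cannot be recovered accurately. We study this general case.

**Definition I.1** ($(m,\Delta)$-heterogeneous mixture). Let $m\ge2$ and $\tilde{\mathcal D}=\sum_{j=1}^m a_j\mathcal D_j$, where $a$ is any probability vector. Under $\mathcal D_j$,
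$$y=f_j(x)+\xi .$$
The noise $\xi$ is independent of $x$, has mean zero, and is $\zeta^2$-sub-Gaussian with $\zeta>0$. Its law is unknown. The functions $f_j$ are at pairwise distance at most $\Delta$, in one of two settings.

- *Non-parametric:* $x$ is uniform on $[0,1]$, the $f_j$ lie in a convex class $\mathcal F$, and $\|f_j-f_{j'}\|_\infty\le\Delta$.
- *Hyperplanes:* $x\sim\mathcal N(0,I_d)$, $f_j(x)=\langle w_j,x\rangle$, and $\|w_j-w_{j'}\|\le\Delta$.

Under squared loss the best single model is $f^*=\sum_ja_jf_j$, or $w^*=\sum_ja_jw_j$ for hyperplanes. The excess risk is $\|\hat f-f^*\|_{L^2}^2$, or $\|\hat w-w^*\|^2$.

For hyperplanes we also allow federated sampling. Each of $n$ independent clients draws a hidden index $J\sim a$ and then draws $k$ samples from $\mathcal D_J$. The case $k=1$ is the model of [1, Section IV], with the covariate variance scaled to one.

The *minimax risk* $\mathfrak M$ is the infimum of those $t$ for which some estimator has excess risk at most $t$, with probability at least $9/10$, on every such mixture. The estimator may be randomized and may know $m,\Delta,\zeta$.

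### A. Summary of Contributions

**Minimax rate for a mixture of hyperplanes:** Our main result is in Section IV. For fixed $k$ and $n\gtrsim d+\min\{m^2d^2,\ m^{2-2/k}d\Delta^2/\zeta^2\}$,
$$\mathfrak M=\tilde\Theta\Big(\frac dn\big(\zeta^2+\min\{\Delta^2,m^{2/k}\zeta^2\}\big)+\frac{\Delta^2}{n}\Big).\tag{1}$$
For $k=1$, the condition on $n$ holds as soon as the least squares bound falls below the noise variance. Our upper and lower bounds are valid for all $n\gtrsim d$. Below the stated threshold, they can differ by a factor $m$ in a term of order $n^{-2}$.

**Minimax rates for non-parametric classes:** Section III gives a polynomial-time relabeling that turns mixture data into regression data with noise level about $m\zeta$. For every convex class of Lipschitz functions containing the constants, we bound the risk from above and below through homogeneous regression at noise level $\zeta+\min\{\Delta,m\zeta\}$. The bounds match for Lipschitz, convex and Hölder classes.

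**Techniques:** Both upper bounds follow from one lemma (Section II). It replaces a label by a quantity of small range, and expresses the derivative of the discarded part as an observable. The lower bound for hyperplanes uses half of the components to imitate a large noise, and hides the other half beneath it.

### B. Other related work

Most work on mixed linear regression aims to recover the components. Chen, Yi and Caramanis [2] found minimax rates for two components. Kwon and Caramanis [3] proved that EM attains an error independent of $\Delta$. Their result needs a good initialization and pairwise separation $\tilde\Omega(m\zeta)$, and its conditions worsen with unequal weights. It is the closest earlier upper bound. Without separation, the parameters of finite mixtures can be estimated only at much slower rates [4].

Kong et al. [5] use batches of samples to learn separated components. The recent paper [6] learns a mixture of regressions in total variation in polynomial time, without separation. We are not aware of earlier work that determines how the minimax risk of the global model depends on $m$. For unrestricted mixing distributions, our model is classical random coefficient regression [7].

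Several ingredients are borrowed. Integration by parts is used as in average derivative estimation [8]. The formula in Section II is a form of Reich's formula for a queue [9]. The lower bound uses the second moment method [10], with a Gaussian calculation similar to one in [11]. Approximation of a wide Gaussian by a finite Gaussian mixture is studied in [12].

*Notation:* $[M]=\{1,\dots,M\}$ and $t_+=\max\{t,0\}$. The symbols $\lesssim$ and $\gtrsim$ hide constants, and $\tilde\Theta$ also hides powers of $\log n$. Throughout, $n$ exceeds a sufficiently large absolute constant.

## II. Compressing the Labels of Mixture Data

Suppose a label $y$ lies within $r$ of one of the candidate values $v_l(x)$, $l\in S$. Subtracting the nearest candidate makes the label small. However, it introduces a bias when candidates overlap, because the nearest one may be the wrong one. We use the following substitute.

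Fix $h>0$. For $z\in\mathbb R^S$, sort the coordinates as $z_{(1)}\ge z_{(2)}\ge\cdots$, breaking ties by index. Let $P$ be the number of positive coordinates, and define
$$G(z)=\min\Big\{hP,\ \min_{0\le j<P}\big(hj+z_{(j+1)}\big)\Big\}.\tag{2}$$
Set $\chi(z)=1$ if one of the terms $hj+z_{(j+1)}$ attains the minimum, and $\chi(z)=0$ otherwise. When $\chi=1$, let $\lambda(z)\in S$ be the index of $z_{(j+1)}$ for the smallest such $j$. Expressions multiplied by $\chi=0$ are zero. If $S$ is empty, then $G=\chi=0$.

We always take $z_l=y-v_l(x)+r$. One may picture a job of length $h$ arriving at a server at time $v_l(x)-r$. Then $G$ is the work completed by time $y$, $\chi$ indicates that the server is busy, and $\lambda$ is the job that began the busy period.

**Lemma II.1.**

1. $G$ is Lipschitz and $0\le G\le h|S|$.
2. If exactly $q$ coordinates of $z$ lie in $(0,2r)$ and $hq\ge2r>0$, then $\chi(z)=1$.
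3. If $x\mapsto z(x)$ is Lipschitz, then $\nabla_xG(z(x))=\chi\,\nabla z_\lambda(x)$ for almost every $x$.

Part 3 holds however much the candidates overlap, and whether or not $\lambda$ corresponds to the component that generated the sample. All proofs are in the Appendix.

## III. Statistical Rates of Mixed Data Regression

In this section $k=1$ and $\zeta,\Delta\le1$. Let $\mathcal F_{Lip}$ be the class of 1-Lipschitz functions from $[0,1]$ to $[-1,1]$.

**Proposition III.1.** Suppose all $f_j\in\mathcal F_{Lip}$. From $2\lfloor n/3\rfloor$ samples, in time polynomial in $n$, $m$ and $1/\zeta$, one can compute a map $T(x,y)$ with the following properties.

1. For each $x$, the values of $T(x,\cdot)$ lie in an interval of length $\Lambda\lesssim m\zeta\log^{3/2}n$.
2. With probability at least $0.96$, for a fresh sample $(x,y)$,
$$\sup_t\big|\mathbb E[T(x,y)\mid x=t]-f^*(t)\big|\lesssim\frac{1+\Lambda}{\sqrt n}+\frac{m\log n}{\zeta n}.$$

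We then run least squares on the remaining samples, with $y$ replaced by $T(x,y)$. Let $N(\delta)$ be the smallest size of a $\delta$-net of $\mathcal F$ in the supremum norm, with elements in $\mathcal F$. The usual entropy bound at noise level $\sigma$ is
$$\delta_n^2(\sigma)=\inf_{\delta>0}\Big\{\delta^2+\frac{\sigma^2(1+\log N(\delta))}{n}\Big\}.$$
Write $\mathfrak M^{\rm hom}(\mathcal G,\sigma)$ for the minimax risk, at confidence $4/5$, of ordinary regression over $\mathcal G$ with $\mathcal N(0,\sigma^2)$ noise.

**Theorem III.2.** Let $\mathcal F\subseteq\mathcal F_{Lip}$ be convex and contain the constants $\pm1$. Put $\sigma=\zeta+\min\{\Delta,m\zeta\}$. Then, for an absolute constant $c>0$,
$$\mathfrak M\ge\mathfrak M^{\rm hom}\big(\tfrac12\mathcal F,\ c\sigma/\log n\big),$$
$$\mathfrak M\lesssim\frac1n+\min\Big\{\delta_n^2(\zeta+\Delta),\ \ \delta_n^2\big(m\zeta\log^{3/2}n\big)+\Big(\frac{m\log n}{\zeta n}\Big)^2\Big\}.$$

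### A. Special Cases

Let $\mathcal F_{conv}$ consist of the convex functions in $\mathcal F_{Lip}$. For $\alpha\ge1$, let $\mathcal S_\alpha$ be the unit Hölder ball: the function, its derivatives of order less than $\alpha$, and the Hölder constant of the last of these are all bounded by one.

**Corollary III.3.** Let $\mathcal F$ be $\mathcal F_{Lip}$ (with $\alpha=1$), $\mathcal F_{conv}$ (with $\alpha=2$), or $\mathcal S_\alpha$. If $n\ge\zeta^{-4\alpha}$, then
$$\mathfrak M=\tilde\Theta\Big(\Big(\frac{\zeta^2+\min\{\Delta^2,m^2\zeta^2\}}{n}\Big)^{\frac{2\alpha}{2\alpha+1}}\Big).$$

*Remark III.4.* The risk saturates at $\Delta\approx m\zeta$ for all three classes. The smoothness changes the exponent of the rate and leaves this threshold unchanged.

## IV. Mixture of Hyperplanes

Fix a list $v_1,\dots,v_M\in\mathbb R^d$ and a radius $r>0$. For a client with samples $(x_i,y_i)_{i=1}^k$, put
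$$S_1=[M],\qquad S_{i+1}=\{l\in S_i:\ |y_i-\langle v_l,x_i\rangle|<r\}.$$
We say that the list *fits* the client if $S_{k+1}\ne\emptyset$.

Let $G_i,\chi_i,\lambda_i$ be the quantities of Section II for
$$S=S_i,\qquad h=\frac{2rM^{1/k}}{|S_i|},\qquad z_l=y_i-\langle v_l,x_i\rangle+r.$$
With $W_i=\prod_{i'<i}(1-\chi_{i'})$, the client's estimate is
$$\psi=v_1+\sum_{i=1}^kW_i\big(G_ix_i+\chi_i(v_{\lambda_i}-v_1)\big).\tag{3}$$

**Proposition IV.1.** Let the client's regression vector $w$ have any distribution such that $\max_l\|w-v_l\|\le D$ almost surely. Let $\mu$ be the probability that the list does not fit the client. Then
$$\|\mathbb E\psi-\mathbb Ew\|\le D\mu,\qquad \mathbb E\|\psi-v_1\|^2\le16\,kd\,r^2M^{2/k}+6D^2.$$

The dimension multiplies $r^2M^{2/k}$ and does not multiply $D^2$. Also, the list only has to fit most clients. Its entries need not be accurate estimates of the true hyperplanes.

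Our estimator finds a list on half of the clients and averages (3) over the other half. When least squares has the better guarantee, it uses least squares instead. Define
$$\Phi(q)=\frac{d\zeta^2}{n}+\min\Big\{\frac{d\Delta^2}{n},\ \ \frac{d\,m^{2/k}\zeta^2}{n}+\frac{\Delta^2}{n}+\frac{q\,d^2\Delta^2}{n^2}\Big\}.$$

**Theorem IV.2.** There are an absolute constant $C$ and constants $c_k>0$ such that, for all $m\ge2$, $k\ge1$ and $n\ge Cd$,
$$\frac{c_k}{(\log n)^{k+3}}\,\Phi(m)\ \le\ \mathfrak M\ \le\ Ck\log^2(nk)\,\Phi(m^2).$$
The lower bound holds even when the noise is known to be $\mathcal N(0,\zeta^2)$.

Comparing the terms of $\Phi$ gives the following.

**Corollary IV.3.** Fix $k$ and let $n\ge Cd$. Formula (1) holds if $\Delta\le m^{1/k}\zeta$, and also if $n\ge\min\{m^2d^2,\ m^{2-2/k}d\Delta^2/\zeta^2\}$. If $n\le md$, then $\mathfrak M=\tilde\Theta(d(\zeta^2+\Delta^2)/n)$.

**Discussion:** Up to logarithms, (1) has four regimes.

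| Range of $\Delta/\zeta$ | $n\,\mathfrak M$ | Interpretation |
|---|---|---|
| below $1$ | $d\zeta^2$ | Heterogeneity is free, as shown in [1]. |
| $1$ to $m^{1/k}$ | $d\Delta^2$ | Every estimator pays the least squares price. |
| $m^{1/k}$ to $\sqrt d\,m^{1/k}$ | $d\,m^{2/k}\zeta^2$ | Further heterogeneity costs nothing more. |
| above $\sqrt d\,m^{1/k}$ | $\Delta^2$ | Uncertainty in the weights dominates, and least squares loses a factor $d$. |

In the third regime, a second sample per client reduces the variance inflation from $m^2$ to $m$. By the upper bound, $\log m$ samples per client reduce it to logarithmic factors.

*Remark IV.4.* Two questions remain open. First, we do not determine the power of $m$ in the $n^{-2}$ term. Second, we do not give a polynomial-time search for the list of hyperplanes. Given a list, (3) needs only inner products and sorting. Proposition IV.1 applies to a list from any algorithm, and $\mu$ can be estimated on held-out clients.

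---

## Appendix A. Proofs for Label Compression

### A. Proof of Lemma II.1

With the convention $z_{(|S|+1)}=0$, formula (2) reads
$$G(z)=\min_{0\le j\le|S|}\{hj+(z_{(j+1)})_+\}.$$
Order statistics are Lipschitz, so part 1 follows.

For part 2, the $q$ coordinates in $(0,2r)$ are the smallest positive ones. Taking $j=P-q$ gives $hj+z_{(j+1)}<h(P-q)+2r\le hP$. Hence $\chi=1$.

For part 3, partition the domain into finitely many measurable sets according to $P$, $\chi$, $\lambda$ and the minimizing $j$. On each set, $G(z(x))$ equals the constant $hP$ if $\chi=0$, and equals $hj+z_\lambda(x)$ if $\chi=1$. Two Lipschitz functions have the same gradient almost everywhere on the set where they agree. ∎

## Appendix B. Proofs for Non-Parametric Regression

### A. Proof of Proposition III.1

Use two blocks of $n'=\lfloor n/3\rfloor$ samples.

*Finding a list.* Let $K=\lceil1/\zeta\rceil$. Let $\mathcal V$ consist of the piecewise linear functions with knots $i/K$, knot values in $K^{-1}\mathbb Z\cap[-1,1]$, and slopes in $\{0,\pm1\}$. Then $|\mathcal V|\le(2K+1)3^K$. Rounding down at the knots shows that every $f\in\mathcal F_{Lip}$ is within $2\zeta$ of $\mathcal V$.

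Put $r=2\zeta+\zeta\sqrt{2\log(200n)}$. With probability at least $0.99$, the first block is covered by $m$ tubes $\{|y-v(x)|<r\}$ with $v\in\mathcal V$.

For $M=\lceil m\log n\rceil$ rounds, select the tube containing the most uncovered points. Dynamic programming over the knots finds it in polynomial time. Each round covers at least a $1/m$ fraction of the remaining points, so the resulting list $v_1,\dots,v_M$ covers the block.

Let $\mu$ be the probability that a fresh point is uncovered. A fixed list covers the block with probability at most $e^{-\mu n'}$. A union bound over the $|\mathcal V|^M$ lists gives, except with probability $0.01$,
$$\mu\lesssim\frac{m\log n}{\zeta n}.$$

*Relabeling.* Apply (2) with $S=[M]$, $h=2r$ and $z_l=y-v_l(x)+r$, and call the result $g(x,y)$. By Lemma II.1, $0\le g\le\Lambda:=2rM$ and $\Pr(\chi=0)\le\mu$.

For fixed $J$ and $\xi$, part 3 of the lemma shows that the Lipschitz function
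$$x\mapsto f_J(x)+\xi-g(x,f_J(x)+\xi)$$
has derivative $\chi v_\lambda'+(1-\chi)f_J'$ almost everywhere. Let $H(t)=\mathbb E[y-g(x,y)\mid x=t]$. Since $x$ is uniform, integration gives
$$|H(t)-H(0)-A(t)|\le\mu,\qquad\text{where }A(t)=\mathbb E\big[\mathbf 1\{x\le t\}\chi v'_\lambda(x)\big].$$

Let $\hat A$ be the empirical version of $A$ on the second block. Since $\chi v'_\lambda\in\{0,\pm1\}$, it is a difference of two empirical sub-distribution functions. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\|\hat A-A\|_\infty\lesssim n^{-1/2}$, except with probability $0.01$.

Let $\hat c$ be the average of $y-g(x,y)$ on the second block. Chebyshev's inequality gives $|\hat c-\int_0^1H|\lesssim(1+\Lambda)/\sqrt n$, except with probability $0.01$. Define
$$\hat H=\hat A-\int_0^1\hat A+\hat c,\qquad T(x,y)=g(x,y)+\hat H(x).$$
Then $\|\hat H-H\|_\infty\lesssim(1+\Lambda)/\sqrt n+\mu$. Since $\mathbb E[T\mid x=t]-f^*(t)=\hat H(t)-H(t)$, both claims follow. ∎

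### B. Proof of Theorem III.2

*Upper bound.* Suppose a fresh block of $n'$ samples has responses $f^*(x_i)+b(x_i)+e_i$. Assume that, given the covariates, the $e_i$ are independent, centered and $s^2$-sub-Gaussian. Let $\hat f$ be least squares over a $\delta$-net of $\mathcal F$, and let $f_0$ be a net point within $\delta$ of $f^*$.

In the empirical norm of this block, optimality of $\hat f$ gives
$$\|\hat f-f_0\|_{n'}^2\le2\langle\hat f-f_0,\ f^*-f_0+b+e\rangle_{n'}.$$
By Cauchy–Schwarz and a sub-Gaussian union bound over the net, except with probability $0.01$,
$$\|\hat f-f^*\|_{n'}^2\lesssim\delta^2+\|b\|_\infty^2+\frac{s^2(1+\log N(\delta))}{n}.$$

Divide $[0,1]$ into equal bins of width about $C\log n/n$. Except with probability $0.01$, every bin receives at least half its expected number of points. On this event, every 2-Lipschitz function $u$ satisfies $\|u\|_{L^2}^2\lesssim\|u\|_{n'}^2+(\log n/n)^2$.

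For the original labels, take $b=0$ and $s=\zeta+\Delta$. For the labels $T(x_i,y_i)$, take $s=\Lambda$ and bound $b$ by Proposition III.1. These choices give the two terms of the minimum.

*Lower bound.* Put
$$s=\min\Big\{\frac{\Delta}{6\sqrt{\log n}},\ \frac{(m-1)\zeta}{6\log n}\Big\}.$$
If $s<\zeta$, then $\zeta\gtrsim\sigma/\log n$, and a single component with Gaussian noise proves the claim.

Otherwise let $h=\zeta/\sqrt{\log n}$, and let $\phi_s$ be the $\mathcal N(0,s^2)$ density. Set $\omega^2=s^2\zeta^2/(s^2+\zeta^2)\ge\zeta^2/2$. Completing the square gives
$$\sum_{u\in h\mathbb Z}h\phi_s(u)\phi_\zeta(y-u)=\phi_{\sqrt{s^2+\zeta^2}}(y)\sum_{u\in h\mathbb Z}h\phi_\omega\Big(u-\frac{s^2y}{s^2+\zeta^2}\Big).$$
By Poisson summation, the last sum is $1+O(e^{-2\pi^2\omega^2/h^2})=1+O(n^{-4})$, uniformly in $y$. The weights $h\phi_s(u)$ with $|u|>3s\sqrt{\log n}$ have total mass $O(n^{-4})$.

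Discard those weights and normalize the rest. This defines a symmetric random variable $U$ with at most $m$ values, lying in an interval of length at most $\Delta$. For Gaussian $\xi$, the law of $U+\xi$ is within $O(n^{-4})$ of $\mathcal N(0,s^2+\zeta^2)$ in total variation.

For $f\in\mathcal F$, the components $f/2+U$ lie in $\mathcal F$, because $|U|\le1/2$. Their average is $f/2$. The $n$ samples are within total variation $O(n^{-3})$ of ordinary regression data for $f/2$, with noise level at least $s\gtrsim\sigma/\log n$. ∎

### C. Proof of Corollary III.3

We use two standard facts.

- The three classes satisfy $\log N(\delta)\lesssim\delta^{-1/\alpha}$ [13, Section 2.7]. Hence $\delta_n^2(s)\lesssim(s^2/n)^{2\alpha/(2\alpha+1)}$ for $s^2\le n$.
- For $s\lesssim1$, $\mathfrak M^{\rm hom}(\frac12\mathcal S_\alpha,s)\gtrsim(s^2/n)^{2\alpha/(2\alpha+1)}$ [14, Section 2.6]. This also covers $\mathcal F_{conv}$, which contains $x^2/4+\frac14\mathcal S_2$.

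The assumption $n\ge\zeta^{-4\alpha}$ is equivalent to $1/n\le(\zeta^2/n)^{2\alpha/(2\alpha+1)}$. If $\Delta\le m\zeta$, use the first upper bound of Theorem III.2. Otherwise $m\le1/\zeta$, so $(m/(\zeta n))^2\le\zeta^{-4}n^{-2}\le1/n$, and we use the second. ∎

## Appendix C. Proofs for Mixture of Hyperplanes

### A. Proof of Proposition IV.1

Let $H=\sum_iW_i\chi_i$. This is the indicator that some $\chi_i$ equals one.

If the list fits the client, then $\prod_{i=1}^k|S_{i+1}|/|S_i|\ge1/M$. So $|S_{i+1}|\ge M^{-1/k}|S_i|$ for some $i$. At that step exactly $|S_{i+1}|$ coordinates lie in $(0,2r)$, and $h|S_{i+1}|\ge2r$. Lemma II.1 gives $\chi_i=1$. Thus $\Pr(H=0)\le\mu$.

Condition on $w$, on the samples before $i$, and on $\xi_i$. Then $S_i$ and $W_i$ are fixed, $x_i$ is standard Gaussian, and
$$z_l=\langle w-v_l,x_i\rangle+\xi_i+r.$$
The function $G_i$ is bounded and Lipschitz in $x_i$. Under this conditioning, Gaussian integration by parts and Lemma II.1 give
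$$\mathbb E[G_ix_i]=\mathbb E[\nabla G_i]=\mathbb E[\chi_i(w-v_{\lambda_i})].$$

Therefore the vectors $Z_i=W_i\big(G_ix_i-\chi_i(w-v_{\lambda_i})\big)$ are martingale differences. By (3),
$$\psi-v_1=\sum_iZ_i+H(w-v_1).$$
It follows that $\mathbb E\psi-\mathbb Ew=-\mathbb E[(1-H)(w-v_1)]$, which has norm at most $D\mu$.

Since $G_i\le2rM^{1/k}$ and $\sum_iW_i\chi_i\le1$,
$$\mathbb E\Big\|\sum_iZ_i\Big\|^2=\sum_i\mathbb E\|Z_i\|^2\le8kd\,r^2M^{2/k}+2D^2.$$
The second claim follows from $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$. ∎

### B. Proof of the upper bound in Theorem IV.2

*Least squares.* We first recall the bound of [1], using one sample from each client. The vector $x(y-\langle w^*,x\rangle)$ has mean zero and second moment at most $(d+2)\Delta^2+d\zeta^2$. For $n\ge Cd$, the sample covariance has least eigenvalue at least $1/2$ with probability $0.99$. Markov's inequality gives
$$\mathfrak M\lesssim d(\zeta^2+\Delta^2)/n.\tag{4}$$

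*Finding a list.* Let $r=\zeta\sqrt{2\log(200nk)}$ and $n'=\lfloor n/2\rfloor$. Choose any list of $m$ vectors, of diameter at most $\Delta$, that fits the first $n'$ clients. With probability at least $0.99$ all noise variables satisfy $|\xi|<r$, and then the true list qualifies.

We use the following theorem from [15]. If a class of sets has growth function $\Pi$, then the probability that some set of mass greater than $\epsilon$ contains none of $n'$ independent points is at most $2\Pi(2n')2^{-\epsilon n'/2}$.

Apply it to the sets of clients that a list fails to fit. On $2n'$ clients, the behavior of one vector $v$ is determined by its position relative to at most $2nk$ hyperplanes $\langle v,x\rangle=y\pm r$ in $\mathbb R^d$. There are at most $(4nk+1)^d$ sign patterns, so $\Pi(2n')\le(4nk+1)^{md}$. Except with probability $0.01$,
$$\mu\le\mu_0:=\frac{Cmd\log(nk)}{n}.$$
If $\mu_0>1/2$ or $\Delta\le m^{1/k}r$, then (4) already implies the theorem. Assume that neither holds.

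*Locating the list.* Since $\mu\le1/2$, there are $j$ and $l$ such that $v_l$ alone fits a client of type $j$ with probability at least $1/(2m)$. The variable $\langle w_j-v_l,x\rangle$ is Gaussian with standard deviation $\|w_j-v_l\|$ and is independent of the noise. So this probability is at most $(r/\|w_j-v_l\|)^k$. Hence
$$\|w_j-v_l\|\le(2m)^{1/k}r\le2\Delta.$$
Both lists have diameter at most $\Delta$, so Proposition IV.1 applies with $D=4\Delta$.

*Averaging.* Let $\hat w$ be the average of $\psi$ over the remaining clients. Conditionally on the list,
$$\mathbb E\|\hat w-w^*\|^2\lesssim\frac{kd\,r^2m^{2/k}+\Delta^2}{n}+\Delta^2\mu_0^2.$$
Apply Markov's inequality with failure probability $0.05$, and take the better of this guarantee and (4). ∎

### C. Proof of the lower bound in Theorem IV.2

From here on the noise is Gaussian and constants may depend on $k$.

We use the following observation. Suppose the posterior of $w^*$ is Gaussian and its covariance has trace $V>0$. Then every estimator has squared error greater than $V/4$ with posterior probability at least $3/16$. Indeed, Anderson's inequality reduces the claim to the posterior mean. The Paley–Zygmund inequality then applies, since a centered Gaussian vector satisfies $\mathbb E\|Z\|^4\le3(\mathbb E\|Z\|^2)^2$.

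*(a) Noise.* Take one component with prior $\mathcal N(0,\zeta^2I_d)$. With probability at least $0.9$, the full design matrix $X$ has $\operatorname{tr}X^\top X\le10nkd$. Then
$$V=\zeta^2\operatorname{tr}(X^\top X+I)^{-1}\ge\frac{d\zeta^2}{10nk+1}.$$
Since $0.9\cdot3/16>1/10$, we obtain $\mathfrak M\gtrsim d\zeta^2/n$.

*(b) Weights.* Take two known hyperplanes at distance $\Delta$, with $a_1=\frac12\pm c/\sqrt n$. For small $c$, the two data laws are within total variation $1/2$, even if the types are revealed. Thus $\mathfrak M\gtrsim\Delta^2/n$.

If $d\le C_k\log n$, then (a) and (b) prove the theorem. We therefore assume $d\ge C_k\log n$, with $C_k$ as large as needed.

*(c) Rare components.* Let $M=\min\{m-1,\lfloor n/d\rfloor\}$ and $\eta=d/(40kn)$. Give weight $\eta$ to each of $M$ independent vectors drawn from $\mathcal N(0,\frac{\Delta^2}{16d}I_d)$, and put the remaining weight at the origin. The diameter exceeds $\Delta$ with probability at most $Me^{-d/2}\le0.01$.

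Reveal all types and noiseless labels. With probability at least $0.95$, the rare components receive at most $Md/2$ samples in total. Their posteriors are independent Gaussians, and at least $Md/2$ directions in total remain unobserved. Hence $V\ge M\eta^2\Delta^2/32$. Since $0.95\cdot3/16-0.01>1/10$,
$$\mathfrak M\gtrsim\Delta^2\min\{d/n,\ md^2/n^2\}.$$
This proves the theorem when $n\le md$. For $n\ge md$, the theorem follows from (a), (b), (c) and the next lemma.

**Lemma C.1.** If $n\ge md$ and $d\ge C_k\log n$, then
$$\mathfrak M\gtrsim\frac{d\,\min\{\Delta^2,m^{2/k}\zeta^2\}}{n(\log n)^{k+3}}.$$

### D. Proof of Lemma C.1

Rescale so that $\zeta=1$. For a small constant $c_1\le1/4$ and a large constant $C_1$, put
$$M=\lfloor m/2\rfloor,\qquad R=c_1\min\Big\{\Delta,\Big(\frac m{\log n}\Big)^{1/k}\Big\},\qquad L=\frac{R}{C_1\sqrt{\log n}}.$$
Then $L^2\gtrsim\min\{\Delta^2,m^{2/k}\}/\log^3n$, so it suffices to prove
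$$\mathfrak M\gtrsim\frac{dL^2}{n\log^kn}.\tag{5}$$
If $L<2$, this follows from (a). Assume $L\ge2$. Then $4\le M\le n$ and $(\sqrt2L)^k\le R^k\le M$.

Write a client's data as $(X,y)\in\mathbb R^{k\times d}\times\mathbb R^k$, and let $P_u$ be its law under the regression vector $u$. Let $Q$ be the law under which $X$ is standard Gaussian and $y\sim\mathcal N(0,2L^2I_k)$ is independent of $X$. We identify laws with their densities with respect to Gaussian measure in $X$ and Lebesgue measure in $y$.

**Step 1: $M$ components imitate a large noise.** Draw $b_1,\dots,b_M$ independently from $\mathcal N(0,\frac{R^2}{d}I_d)$, and let $B=\frac1M\sum_jP_{b_j}$.

Call $(X,y)$ *typical* if $\|y\|\le R$ and all singular values of $X$ lie in $[\sqrt d/2,2\sqrt d]$. For large $C_1$ and $C_k$, the atypical set has $Q$-probability at most $2n^{-2}$.

Fix a typical point. The variables $P_{b_j}(X,y)$ are independent and lie in $[0,1]$. Their mean is the density at $y$ of $\mathcal N(0,I_k+R^2XX^\top/d)$. This covariance has eigenvalues in $[R^2/4,5R^2]$. So the mean is at least $c_2R^{-k}$, where $c_2=(10\pi)^{-k/2}e^{-2}$. For small $c_1$, Chernoff's bound gives
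$$\Pr\big(B(X,y)<c_2R^{-k}/2\big)\le\exp(-c_2MR^{-k}/8)\le n^{-2}.$$

Also $Q(X,y)\le L^{-k}$. Set
$$\beta=\frac{c_2}{4}\Big(\frac LR\Big)^k\asymp(\log n)^{-k/2}.$$
We have shown that $\mathbb E_b\,Q\{B<2\beta Q\}\le3n^{-2}$. In addition, all $\|b_j\|\le2R$ with probability at least $0.99$. We can therefore fix $b_1,\dots,b_M$, of norm at most $\Delta/2$, such that $Q\{B<2\beta Q\}\le6n^{-2}$.

Let $Q'$ be $Q$ conditioned on $\{B\ge2\beta Q\}$. Then $\|Q-Q'\|_{TV}\le6n^{-2}$ and $B\ge\beta Q'$. Thus $B=\beta Q'+(1-\beta)B'$ for a fixed probability law $B'$.

**Step 2: the hidden components.** Put $d_0=\lfloor d/2\rfloor$, $s^2=L^2-1$ and $\epsilon^2=1/M$. For $\tau,\sigma\in\{\pm1\}^{d_0}$, define
$$u(\tau,\sigma)=\frac{s}{\sqrt{d_0}}\big(\epsilon\tau,\ \sqrt{1-\epsilon^2}\,\sigma\big),$$
with a final zero coordinate if $d$ is odd. This vector has norm $s\le\Delta/2$. Given $\tau$, let $u_j=u(\tau,\sigma_j)$ for independent uniform $\sigma_1,\dots,\sigma_M$, and write $\mathbf u=(u_1,\dots,u_M)$.

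For a small constant $c_3$, let
$$p=\sqrt{c_3d_0M/n}\le\tfrac12,\qquad \pi_0=\frac{\beta}{1-p+p\beta}\in[\beta,1],\qquad a=\pi_0p.$$
Our hard mixture is
$$(1-a)B+\frac aM\sum_jP_{u_j}=\pi_0\Big[(1-p)Q'+\frac pM\sum_jP_{u_j}\Big]+(1-\pi_0)B'.$$
It has at most $m$ components and diameter at most $\Delta$. By this identity, its $n$ clients can be simulated, up to total variation $6/n$, from $n$ draws of
$$I_{\mathbf u}=(1-p)Q+\frac pM\sum_jP_{u_j}.$$
The simulation keeps each draw with probability $\pi_0$ and otherwise replaces it by a draw from $B'$. It does not depend on $\mathbf u$.

Let $\mathbb P_\tau=\mathbb E_{\mathbf u}I_{\mathbf u}^{\otimes n}$. Let $\bar P$ be the average of $P_{(0,s\sigma/\sqrt{d_0})}$ over uniform $\sigma$, and put $I_0=(1-p)Q+p\bar P$. The law $I_0$ does not depend on $\tau$. In Steps 3 and 4 we prove that, for every $\tau$,
$$\mathrm{KL}(\mathbb P_\tau\,\|\,I_0^{\otimes n})\le d_0/20.\tag{6}$$

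**Step 3: reduction to one pair of components.** Fix $\tau$ and define
$$K(u,u')=\int\frac{(P_u-\bar P)(P_{u'}-\bar P)}{I_0},\qquad \theta=\frac{np^2}{M^2}=\frac{c_3d_0}{M}.$$
Let $\mathbf u'$ be an independent copy of $\mathbf u$ with the same $\tau$. Then
$$\int\frac{I_{\mathbf u}I_{\mathbf u'}}{I_0}=1+\frac\theta n\sum_{j,l}K(u_j,u'_l).$$
Jensen's inequality and $1+t\le e^t$ give
$$\begin{aligned}
\mathrm{KL}(\mathbb P_\tau\|I_0^{\otimes n})
&=\mathbb E_{\mathbf u'}\int I_{\mathbf u'}^{\otimes n}\log\frac{\mathbb P_\tau}{I_0^{\otimes n}}\\
&\le\mathbb E_{\mathbf u'}\log\mathbb E_{\mathbf u}\exp\Big(\theta\sum_{j,l}K(u_j,u'_l)\Big)\\
&=M\,\mathbb E_{\mathbf u'}\log\mathbb E_{u_1}\exp\Big(\theta\sum_lK(u_1,u'_l)\Big)\\
&\le M\log\mathbb E_{u_1}\Big[\big(\mathbb E_{u_1'}e^{\theta K(u_1,u_1')}\big)^M\Big].
\end{aligned}$$

Changing signs of columns of $X$ in the second block preserves the Gaussian measure, $Q$ and $\bar P$. So $K$ is invariant under simultaneous sign changes of $\sigma_1$ and $\sigma'_1$. Hence the inner expectation does not depend on $u_1$, and the last line equals $M^2\log\mathbb Ee^{\theta K}$, where $K=K(u_1,u_1')$.

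Define $K_Q$ like $K$, with denominator $Q$. For each integer $q\ge1$,
$$\mathbb EK^q=\int\frac{\big(\mathbb E_{u_1}\prod_{i=1}^q(P_{u_1}-\bar P)(z_i)\big)^2}{\prod_{i=1}^qI_0(z_i)}\le2^q\,\mathbb EK_Q^q,$$
because $I_0\ge Q/2$. All these integrals are finite by the computation in Step 4. Summing the exponential series gives
$$\mathrm{KL}(\mathbb P_\tau\|I_0^{\otimes n})\le M^2\log\mathbb Ee^{2\theta K_Q}.\tag{7}$$

**Step 4: computing the kernel.** Let $\|u\|=\|u'\|=s$, and put $\rho=\langle u,u'\rangle/L^2$. Let $\phi$ be the standard Gaussian density. For one sample,
$$\mathbb E_x\big[\phi(y-\langle u,x\rangle)\phi(y-\langle u',x\rangle)\big]=\frac{\exp\big(-y^2/(L^2(1+\rho))\big)}{2\pi L^2\sqrt{1-\rho^2}},$$
since the left side is the density at $(y,y)$ of a Gaussian pair with variances $L^2$ and correlation $\rho$.

Dividing by the $\mathcal N(0,2L^2)$ density and integrating over $y$ gives $2/\sqrt{(1-\rho)(3-\rho)}$. The $k$ samples are independent, so
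$$\int\frac{P_uP_{u'}}{Q}=\kappa\Big(\frac{\langle u,u'\rangle}{s^2}\Big),\qquad\kappa(t)=\Big(\frac{4}{(1-s^2t/L^2)(3-s^2t/L^2)}\Big)^{k/2}.$$
On $[-1,1]$ we have $0\le\kappa\le(\sqrt2L)^k\le M$, and $\kappa$ is increasing. The truncation $\tilde\kappa(t)=\kappa(\min\{t,1/2\})$ satisfies $\tilde\kappa\le\kappa$. Its Lipschitz constant is bounded in terms of $k$ alone.

Let $t=\langle\sigma_1,\sigma_1'\rangle/d_0$, which is an average of $d_0$ independent signs. Expanding the product in $K_Q$ gives
$$K_Q=\kappa\big(\epsilon^2+(1-\epsilon^2)t\big)-2\,\mathbb E\kappa\big(\sqrt{1-\epsilon^2}\,t\big)+\mathbb E\kappa(t).$$
In particular, $K_Q\le2M$. We bound the three terms as follows.

- If $t\le1/4$, the argument of the first term is at most $1/2$ and is within $2/M$ of $t$. So the first term is at most $\tilde\kappa(t)+C/M$.
- Since $\kappa\ge\tilde\kappa$, we have $\mathbb E\kappa(\sqrt{1-\epsilon^2}\,t)\ge\mathbb E\tilde\kappa(t)-C/M$.
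- Hoeffding's inequality gives $\mathbb E\kappa(t)\le\mathbb E\tilde\kappa(t)+Me^{-d_0/8}\le\mathbb E\tilde\kappa(t)+1/M$.

Thus $K_Q\le\tilde\kappa(t)-\mathbb E\tilde\kappa(t)+C/M$ whenever $t\le1/4$. The event $t>1/4$ has probability at most $e^{-d_0/32}$. The bounded differences inequality for $\tilde\kappa(t)$ yields
$$\mathbb Ee^{2\theta K_Q}\le\exp\Big(\frac{C\theta}{M}+\frac{C\theta^2}{d_0}\Big)+\exp\Big(4\theta M-\frac{d_0}{32}\Big).$$

Recall that $\theta M=c_3d_0$ and $M\le n$. For small $c_3$ and large $C_k$, the last term is at most $e^{-d_0/64}\le M^{-2}$. Using $\log(e^x+y)\le x+y$ for $x,y\ge0$, we obtain from (7)
$$\mathrm{KL}(\mathbb P_\tau\|I_0^{\otimes n})\le C(c_3+c_3^2)d_0+1\le d_0/20.$$
This proves (6).

**Step 5: completing the proof.** By the Gilbert–Varshamov bound, there is a set of at least $e^{d_0/8}$ sign vectors with pairwise Hamming distance at least $d_0/4$. Draw $\tau$ uniformly from this set.

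By (6) and Fano's inequality, any rule recovers $\tau$ from $\mathbb P_\tau$ with probability at most
$$\frac{d_0/20+\log2}{d_0/8}<\frac12.$$
By Step 2, any rule recovers $\tau$ from the hard mixture with probability at most $1/2+6/n<9/10$.

The first $d_0$ coordinates of $w^*$ equal a known vector plus $a\epsilon s\,\tau/\sqrt{d_0}$. For distinct codewords, these vectors are at distance at least $a\epsilon s$. An estimate of $w^*$ with error less than $a\epsilon s/2$ would therefore identify $\tau$. Since $a\ge\beta p$,
$$\mathfrak M\ge\frac{a^2\epsilon^2s^2}{4}\ge\frac{\beta^2p^2s^2}{4M}=\frac{c_3\beta^2d_0s^2}{4n}\gtrsim\frac{dL^2}{n\log^kn}.$$
This is (5), which proves Lemma C.1 and Theorem IV.2. ∎
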